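# THE PRICE OF MISSPECIFICATION: WORST-CASE LIMITS OF LOSS MINIMIZATION FOR CONFORMAL SET SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor with small Brier or log-loss regret has nearly optimal conformal prediction sets, but minimizing a convex loss over a misspecified class can give very large ones. We determine how much a better choice of loss can help. The *price* of a loss is the worst-case ratio between the expected set size of its population minimizer and the best size in the class, over all classes of calibrated predictors with $K$ labels. At any fixed miscoverage $\alpha$, the smallest price of any per-example loss is $(1-o(1))\sqrt K$, and an explicit proper loss has price at most $\sqrt K$. Brier loss has price $\Theta(K)$ and log loss has price $\Omega(K/\log K)$. If the minimizer may use a fixed larger miscoverage $\beta$, the smallest price is $\Theta(K^{1/m})$ for an explicit integer $m=m(\alpha,\beta)$. We also treat arbitrary objectives on minibatches of $b$ examples, such as that of ConfTr. For $\beta=\alpha$ and $b\le\sqrt K$, their smallest price is $\sqrt K/b$ up to a factor $O(\log 2b)$. For fixed $\beta>\alpha$, minibatches of size $\Theta(\log\log K)$ are necessary and sufficient for a bounded price.

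## 1 INTRODUCTION

Conformal prediction guarantees coverage for any classifier, so classifiers are compared by the size of their prediction sets. Thresholding the true conditional probabilities gives the smallest sets (Sadinle et al., 2019). In practice those probabilities are replaced by a model chosen to minimize a loss.

Anonymous (2027) justifies this practice in two situations. The first is that the model has small loss regret against the truth. The second is that no post-processing in a certain family lowers its loss by much, in which case its sets compete with those of a benchmark class $\mathcal F$. That family has two parts. One enforces a form of calibration, and the other uses the prediction sets of every benchmark in $\mathcal F$. The same paper shows that simply minimizing a convex loss over affine models can lose a factor of $K$, the number of labels.

This leaves room for a simpler guarantee. We might keep calibration, drop the benchmark-dependent post-processings, and design the loss with set size in mind.

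*How small can sets be guaranteed to be when a loss of our choice selects among calibrated models?*

**The best loss pays $\sqrt K$.** Let $\mathsf{size}_\alpha(q)$ be the expected size of the threshold sets of a predictor $q$ at miscoverage $\alpha$. The price of a loss is the supremum of $\mathsf{size}_\beta(q)/\mathsf{size}_\alpha(f)$ over calibrated $q,f$ such that $q$ has population risk at most that of $f$. Here $\beta\ge\alpha$, and $\beta-\alpha$ is the slack granted to the selected model. The table gives our results for fixed $\alpha,\beta$ and large $K$.

| Objective | Price for $\beta=\alpha$ | Price for $\beta>\alpha$ |
|---|---|---|
| Brier loss | $\Theta(K)$ | $\Theta(K)$ |
| Log loss | $\Omega(K/\log K)$ | $\Omega(K^{(1-\beta)/(1-\alpha)}/\log K)$ |
| Best per-example loss | $(1-o(1))\sqrt K$ | $\Theta(K^{1/m(\alpha,\beta)})$ |
| Best loss on $b$ examples | $\sqrt K/b$ up to a factor $O(\log 2b)$, for $b\le\sqrt K$ | $K^{e^{-\Theta(b)}}$ (see Theorem 4) |

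The lower bounds in the last two rows allow nonconvex, discontinuous and improper losses, tuned to $K,\alpha,\beta$. Hence no per-example loss can replace the benchmark-dependent post-processings of Anonymous (2027). The choice of loss still matters: in the worst case the best one is almost quadratically better than either standard loss.

**Relation to prior work.** Zhang & Bates (2026) show by example and experiment that log loss and set size can rank features differently. Duchi et al. (2018) characterize when two losses always select the same representation. Shi et al. (2025) bound the error of a particular minibatch objective. To our knowledge, no earlier work identifies the best approximation ratio for set size over all losses, or over all minibatch objectives. Appendix A gives further comparisons and the sources of our tools.

**Extension to slack and minibatches.** Slack lowers the exponent only in jumps, through $1/2,1/3,1/4,\dots$. At $\alpha=0.05$ it is still $1/2$ when $\beta=0.24$. ConfTr (Stutz et al., 2022) goes beyond per-example losses by simulating conformal prediction inside a minibatch. Without slack, no fixed batch size improves the exponent $1/2$, and a bounded price needs $b=\Omega(\sqrt K/\log K)$. With any fixed slack, $b=O(\log\log K)$ is enough.

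These are worst-case population results. They do not address optimization or sample size, and they do not predict which method wins on a particular dataset.

## 2 PRELIMINARIES

**Notation.** Let $\mathcal Y=[K]$ with $K\ge2$, and let $(X,Y)\sim D$. A predictor is a map $q:\mathcal X\to\Delta(\mathcal Y)$. It is *calibrated* if $\mathbb P[Y=y\mid q(X)]=q_y(X)$ for all $y$. We write $(t)_+=\max\{t,0\}$. Throughout, $0<\alpha\le\beta<1$, and asymptotic notation hides constants depending only on $\alpha$ and $\beta$.

**Set size.** The set $S_{q,\alpha}(x)$ contains each label with $q_y(x)>\tau$, and contains each label with $q_y(x)=\tau$ with a common probability. The threshold and this probability are chosen so that $\mathbb P[Y\notin S_{q,\alpha}(X)]=\alpha$. We put $\mathsf{size}_\alpha(q)=\mathbb E|S_{q,\alpha}(X)|$.

**Loss minimization.** A *$b$-loss* is a measurable function $L:(\Delta(\mathcal Y)\times\mathcal Y)^b\to\mathbb R$. Its risk is
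$$R_L(q)=\mathbb E\,L\big((q(X_1),Y_1),\dots,(q(X_b),Y_b)\big),$$
where the examples are drawn independently from $D$. A *loss* is a $1$-loss. It is *proper* if, for $Y\sim p$, reporting $p$ minimizes its expectation. Brier loss is $\|p-e_y\|_2^2$ and log loss is $-\ln p_y$. The value of log loss at $p_y=0$ may be set arbitrarily, since a calibrated predictor has $q_Y(X)>0$ almost surely.

**Definition 1 (Price).** For a $b$-loss $L$, let
$$\mathsf{price}_{\alpha,\beta}(L)=\sup\frac{\mathsf{size}_\beta(q)}{\mathsf{size}_\alpha(f)},$$
over all $D$ and all calibrated $q,f$ with finite risks $R_L(q)\le R_L(f)$. Let $\mathsf{price}^{(b)}_{\alpha,\beta}$ be its infimum over all $b$-losses.

This is the worst approximation ratio of a risk minimizer over a class of calibrated predictors. Such classes arise when each candidate is the best predictor from a given representation or subset of features.

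**Threshold losses.** For $\lambda>0$, define
$$\ell_\lambda(p,y)=\big|\{k:p_k\ge1/\lambda\}\big|+\lambda\,\mathbb I(p_y<1/\lambda).$$
This is the classical penalized set size (Ha, 1997; Zhang & Bates, 2026). It is proper, because including label $k$ costs $1$ and excluding it costs $\lambda p_k$ in expectation.

Both $\ell_\lambda$ and set size can be read from the tail function
$$G_q(r)=\mathbb P\big[1/q_Y(X)>r\big].$$

**Lemma 1.** *For calibrated $q$, every $\beta\in(0,1)$ and every $\lambda>0$,*
$$\mathsf{size}_\beta(q)=\int_0^\infty(G_q(r)-\beta)_+\,dr,\qquad R_{\ell_\lambda}(q)=\int_0^\lambda G_q(r)\,dr\le K.\tag{1}$$
*Put $t=\mathsf{size}_\beta(q)$, $r_q=\sup\{r:G_q(r)>\beta\}$ and $Z_q(\lambda)=R_{\ell_\lambda}(q)-\beta\lambda$. Then*
$$1-\beta\le t\le(1-\beta)r_q,\qquad \beta r_q+t\le K,\tag{2}$$
$$Z_q(\lambda)\le t\ \text{ for all }\lambda,\qquad Z_q(\lambda)\ge t\lambda/r_q\ \text{ for }\lambda\le r_q.\tag{3}$$

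**Profiles.** A *profile* is a finitely supported distribution $\mu$ on $\Delta(\mathcal Y)$. Draw $p\sim\mu$, permute its coordinates uniformly at random to obtain $P$, and draw $Y\sim P$. The prediction $P$ is calibrated, and $Y$ is uniform. We write $R_L(\mu)$ and $\mathsf{size}_\alpha(\mu)$ for the risk and set size of this prediction.

Any two profiles can be realized on the same distribution. Draw $Y$ uniformly, draw the two predictions $P,P'$ independently given $Y$, and let $X=(P,P')$. Each predictor then reads one of two features. For a proper loss, the better of the two minimizes risk among *all* predictors that read a single feature, a class closed under post-processing.

The law of $(P,Y)$ is linear in $\mu$. So $R_L(\mu)$ is a polynomial of degree at most $b$ in the weights of $\mu$. Let $U_r$ be the profile concentrated on the uniform distribution over $r$ labels. Under $U_r$ we have $1/P_Y=r$.

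## 3 THE BEST LOSS HAS PRICE $\sqrt K$

We begin with per-example losses and no slack. Here we can identify the leading constant, which does not depend on $\alpha$.

**Theorem 1 (Exact coverage).** *Let $\alpha\in(0,1)$ and $\lambda=1+(\sqrt K-1)/\alpha$. If $q,f$ are calibrated, $\varepsilon\ge0$ and $R_{\ell_\lambda}(q)\le R_{\ell_\lambda}(f)+\varepsilon$, then*
$$\mathsf{size}_\alpha(q)\le\sqrt K\,\big(\mathsf{size}_\alpha(f)+\varepsilon\big).$$
*Conversely, if $K$ is sufficiently large in terms of $\alpha$, every loss $\ell$ satisfies*
$$\mathsf{price}_{\alpha,\alpha}(\ell)\ge\sqrt K-3K^{1/4}.$$

The lower bound uses three pairs of predictors, which do not depend on the loss. In each pair, one predictor has much smaller sets than the other. A weighted average of the three good profiles equals the same average of the three bad ones, so no loss strictly prefers the good predictor in all three pairs.

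The standard losses are far from this optimum.

**Proposition 1.** *As $K\to\infty$, Brier loss has price $\Theta(K)$ and log loss has price $\Omega\big(K^{(1-\beta)/(1-\alpha)}/\log K\big)$.*

Without calibration, no loss has a sublinear price. The next statement complements the affine example of Anonymous (2027, Theorem 4). It uses a finite class and covers all losses.

**Proposition 2.** *Let $K\ge3$. If calibration is dropped from Definition 1, every loss has price at least $(K-1)(1-\beta)/(1-\alpha)$.*

The proofs of Lemma 1 and of these results are in Appendix B.

## 4 SLACK LOWERS THE EXPONENT IN STEPS

Set $\theta=(1-\alpha)/\beta$ and
$$m=m(\alpha,\beta)=\min\big\{j\ge1:\ \alpha(1+\theta+\dots+\theta^{j-1})>\beta\big\}.\tag{4}$$
Since $\alpha\le\beta$, we have $m\ge2$. The minimum exists, because when $\theta<1$ the infinite series gives $\alpha\beta/(\alpha+\beta-1)>\beta$. If $\alpha+\beta\ne1$, summing the series yields
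$$m=1+\left\lfloor\frac{\ln((1-\beta)/\alpha)}{\ln((1-\alpha)/\beta)}\right\rfloor .$$

**Theorem 2 (Coverage slack).** *There is $c=c(\alpha,\beta)>0$ such that, for all $K$,*
$$cK^{1/m}\le\mathsf{price}^{(1)}_{\alpha,\beta}\le K^{1/m}/\beta .$$
*With $\kappa=K^{1/m}$, the upper bound holds for the proper loss*
$$\ell=\sum_{j=1}^{m-1}\theta^{j-1}\kappa^{-j}\,\ell_{\kappa^j}.\tag{5}$$

The integer $m$ counts the scales of set size that one loss can separate. A good predictor may be uninformative on an $\alpha$ fraction of examples, while a bad one may be perfect on almost a $1-\beta$ fraction. To separate them, the loss must spend a fixed share of its range on each scale. Equation (4) records when the range runs out. The proof is in Appendix C.

For example, at $\alpha=0.05$ and $\beta=0.1$ the optimal exponent is $1/2$. The exponent of log loss is at least $18/19$, and that of Brier loss is $1$.

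## 5 THE BATCH SIZE NEEDED DEPENDS ON SLACK

Apart from weight decay, the ConfTr objective is a function of the predictions and labels in a minibatch, so it is a $b$-loss. The lower bounds below therefore apply to it, whatever smoothing or quantile estimator it uses.

**Theorem 3 (Minibatches at exact coverage).** *For each $\alpha$ there are $c,C>0$ such that, for $1\le b\le\sqrt K$,*
$$\frac{c\sqrt K}{b\log 2b}\le\mathsf{price}^{(b)}_{\alpha,\alpha}\le\frac{C\sqrt K\log 2b}{b}.$$

For the lower bound we restrict the risk to a two-parameter family of profiles. If the price is small, the resulting polynomial must rise quickly near the origin. The same assumption bounds its values at each scale by those at the previous scale. A polynomial of low degree cannot do both. The upper bound is built from Chebyshev polynomials. It shows that the lower bound is nearly sharp, and we do not propose it for training.

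**Theorem 4 (Minibatches with slack).** *Let $\beta>\alpha$, $\eta=(\beta-\alpha)/3$ and $a=\min\{\alpha,(1-\beta)/2\}$. For all $b$ and $K$,*
$$\frac{1-\beta}{4}\,K^{(a/16)^b}\le\mathsf{price}^{(b)}_{\alpha,\beta}\le\frac1\eta\,K^{2\exp(-2\eta^2b)}.$$
*In particular, the batch size needed for the price to stay bounded as $K\to\infty$ is $\Theta(\log\log K)$.*

This upper bound uses a simple objective: the clipped negative logarithm of a minibatch quantile of the true-label probabilities. Both theorems are proved in Appendix D.

## A Related work

**Entropy and set size.** Correia et al. (2024) bound conditional entropy in terms of set size and coverage. Zhang & Bates (2026) study the Bayes risks of the losses $\ell_\lambda$, and use them to bracket a difference of set sizes. Lemma 1 expresses the same Lagrangian duality. Their values of $\lambda$ depend on the conformal thresholds of the two models being compared, whereas our loss is fixed before any model is seen.

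**Choosing a loss under misspecification.** Nguyen et al. (2009) and Duchi et al. (2018) characterize exact agreement between losses used to select a quantizer. Set size at fixed coverage is not an expected per-example loss, and we measure how closely such a loss can agree with it. Reid & Williamson (2010) and Ben-David et al. (2012) ask which convex surrogate is best in the worst case for binary classification. Building proper losses as mixtures of threshold losses, as in (5), goes back to Schervish (1989).

**Minibatch objectives.** Under regularity assumptions, Shi et al. (2025) bound the gap between a minibatch conformal objective and its population version by $\widetilde O(b^{-1/2})$ from above and $\Omega(1/b)$ from below. Our bounds concern the selected model and range over all objectives. Casalaina-Martin et al. (2017) rule out exact elicitation from several observations by using equal mixtures and the polynomial form of the risk. We use both ideas quantitatively. Degree lower bounds through Markov's inequality follow Nisan & Szegedy (1994). The weight in Lemma 3 is a fast decreasing polynomial of the kind studied by Ivanov & Totik (1990).

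## B Deferred proofs from Sections 2 and 3

### B.1 Tail functions and profiles

*Proof of Lemma 1.* Let $\xi=1/q_Y(X)\ge1$. For any $g\ge0$ with $g(0)=0$, calibration gives
$$\mathbb E\sum_y g(q_y(X))=\mathbb E\big[\xi\,g(q_Y(X))\big].$$
Taking $g(p)=\mathbb I(p>0)$ shows that $\int_0^\infty G_q=\mathbb E\xi\le K$. Taking $g(p)=\mathbb I(p\ge1/\lambda)$ shows that $R_{\ell_\lambda}(q)=\mathbb E\min\{\xi,\lambda\}=\int_0^\lambda G_q$.

Now let $g$ be the inclusion probability of $S_{q,\beta}$. Its threshold is positive, because $q_Y(X)>0$ almost surely and $\beta>0$. Hence
$$\mathsf{size}_\beta(q)=\mathbb E\big[\xi\,\mathbb I(Y\in S_{q,\beta}(X))\big].$$
The uncovered event consists of the largest $\beta$ fraction of values of $\xi$. So $\mathbb P[\xi>r,\ Y\in S_{q,\beta}(X)]=(G_q(r)-\beta)_+$, and integrating over $r$ proves (1).

Finally, $G_q$ is nonincreasing and equals $1$ on $[0,1)$. Thus $Z_q(\lambda)=\int_0^\lambda(G_q-\beta)$ is concave, vanishes at $0$, and attains its maximum $t$ at $r_q$. This gives (2) and (3). □

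**Lemma 2.** *Suppose finitely many profiles and weights $c_j>0$ satisfy $\sum_jc_j\mu_j=\sum_jc_j\nu_j$. Then every loss has price at least $\min_j\mathsf{size}_\beta(\nu_j)/\mathsf{size}_\alpha(\mu_j)$.*

*Proof.* The risk of a loss $\ell$ is linear in the profile, so $\sum_jc_j(R_\ell(\nu_j)-R_\ell(\mu_j))=0$. Hence $R_\ell(\nu_j)\le R_\ell(\mu_j)$ for some $j$. Realize this pair on one distribution. □

### B.2 Proof of Theorem 1

**Upper bound.** Use Lemma 1 at level $\alpha$. Put $t=\mathsf{size}_\alpha(q)$ and $s=\mathsf{size}_\alpha(f)+\varepsilon\ge1-\alpha$. By (3), $Z_q(\lambda)\le Z_f(\lambda)+\varepsilon\le s$. Our choice of $\lambda$ gives $\alpha\lambda+1-\alpha=\sqrt K$.

If $\lambda\le r_q$, then (3) and (2) give $\alpha\lambda t\le\alpha r_qs\le(K-t)s$. Therefore
$$t\le\frac{Ks}{\alpha\lambda+s}\le\sqrt K\,s.$$
If $\lambda>r_q$, use $(G_q-\alpha)_+\le(1-\alpha)G_q$ on $[0,\lambda]$ to obtain
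$$t\le(1-\alpha)R_{\ell_\lambda}(q)\le(1-\alpha)(s+\alpha\lambda)\le(1-\alpha+\alpha\lambda)s=\sqrt K\,s.$$

**Lower bound.** Set
$$\delta=K^{-1/4},\qquad\delta'=\delta(1-\delta)^2,\qquad r=\lfloor\sqrt K\rfloor,\qquad\gamma=\frac{\alpha}{1-\delta}.$$
Take $K$ large enough that $\delta\le\alpha$ and $\gamma<1-1/K$. Let $V$ be the profile concentrated on $(1-\gamma,\frac\gamma{K-1},\dots,\frac\gamma{K-1})$. Consider these three pairs.

| $j$ | $c_j$ | $\mu_j$ | $\nu_j$ |
|---|---|---|---|
| 1 | $\delta$ | $\alpha U_K+(1-\alpha)U_1$ | $U_r$ |
| 2 | $\delta(1-\delta)$ | $(1-\delta)V+\delta U_1$ | $\gamma U_K+(1-\gamma)U_1$ |
| 3 | $1$ | $(1-\delta)V+\delta U_r$ | $(1-\delta+\delta')V+(\delta-\delta')U_1$ |

Both weighted sums give weight $\delta$ to $U_r$, weight $\alpha\delta$ to $U_K$, and weight $1-\delta+\delta'$ to $V$. Their total masses agree, so their weights on $U_1$ agree too. By Lemma 2, it remains to bound the three ratios.

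The first pair has sizes $1-\alpha$ and $(1-\alpha)r$. Its ratio is $r\ge\sqrt K-1$.

In $\mu_2$ and $\mu_3$, the small coordinates of $V$ carry probability exactly $(1-\delta)\gamma=\alpha$. They are excluded, and every other label with positive probability is included. So $\mathsf{size}_\alpha(\mu_2)=1$ and $\mathsf{size}_\alpha(\mu_3)=1-\delta+\delta r\le1+1/\delta$. The second ratio is therefore at least $(\gamma-\alpha)K\ge\alpha\delta K\ge\sqrt K$.

In $\nu_3$, the small coordinates carry probability $\alpha+\delta'\gamma$. Covering the excess takes $\delta'(K-1)$ labels on average, in addition to the top label. So $\mathsf{size}_\alpha(\nu_3)\ge\delta'K$, and the third ratio is at least
$$\frac{\delta'K}{1+1/\delta}=\frac{(1-\delta)^2}{1+\delta}\sqrt K\ge(1-3\delta)\sqrt K=\sqrt K-3K^{1/4}.\qquad\square$$

### B.3 Standard losses and uncalibrated predictors

*Proof of Proposition 1.* Take $K$ large enough for the profiles below to be defined. The Brier risk of $U_r$ is $1-1/r$. Let
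$$r=\lceil2/(1-\beta)\rceil,\qquad\mu=U_r,\qquad\nu=\tfrac{1+\beta}2U_K+\tfrac{1-\beta}2U_1.$$
The risk of $\nu$ is at most $(1+\beta)/2$, and that of $\mu$ is at least this. Yet $\mathsf{size}_\beta(\nu)\ge(1-\beta)K/2$ and $\mathsf{size}_\alpha(\mu)\le r$. In the other direction, (2) bounds every price by $K/(1-\alpha)$.

The log-loss risk of $U_r$ is $\ln r$. Let $r=\lceil eK^{(\beta-\alpha)/(1-\alpha)}\rceil$ and $\gamma=\beta+(1-\alpha)/\ln K$, and take
$$\mu=\alpha U_K+(1-\alpha)U_r,\qquad\nu=\gamma U_K+(1-\gamma)U_1.$$
The risk of $\mu$ is at least $\beta\ln K+1-\alpha$, which is the risk of $\nu$. Also $\mathsf{size}_\alpha(\mu)=(1-\alpha)r$ and $\mathsf{size}_\beta(\nu)\ge(1-\alpha)K/\ln K$. The ratio is at least $K/(r\ln K)$. □

*Proof of Proposition 2.* Choose $1/K<a_1<\dots<a_{2N}<1/(K-1)$. Let $X=(Y,I)$, where $Y\in[K]$ and $I\in[N]$ are independent and uniform. The predictor $f_i$ ignores $I$. It assigns $a_{2i}$ to the true label, $a_{2i-1}$ to $K-2$ other labels, and the remaining mass to the last label. That mass lies in $(0,1/K)$. The threshold of $f_i$ is $a_{2i}$, so $\mathsf{size}_\alpha(f_i)=1-\alpha$.

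Let $q=f_I$. Its risk is the average of the risks of the $f_i$, so it is at most one of them. If $\tau$ is the threshold of $q$ at level $\beta$, then at least $(1-\beta)N$ indices have $a_{2i}\ge\tau$. All but the smallest of these have $a_{2i-1}>\tau$. Hence $\mathsf{size}_\beta(q)\ge(K-1)(1-\beta-1/N)$. Let $N\to\infty$. □

## C Deferred proof from Section 4

**Lower bound in Theorem 2.** Consider the continuous function
$$u\mapsto\alpha\sum_{i=0}^{m-1}\Big(\frac{1-\alpha}{u}\Big)^i-u.$$
By (4) it is positive at $u=\beta$, and it equals $-(1-\alpha)^m$ at $u=1$. Let $\gamma\in(\beta,1)$ be a zero. Put $k=\lfloor K^{1/m}\rfloor$ and $W_j=U_{k^j}$. For $j=1,\dots,m$, define
$$\mu_j=\alpha W_m+(1-\alpha)W_{j-1},\qquad\nu_j=\gamma W_j+(1-\gamma)W_0,\qquad c_j=\Big(\frac{1-\alpha}\gamma\Big)^{m-j}.$$

We check that $\sum_jc_j\mu_j=\sum_jc_j\nu_j$. For $1\le j<m$, the weights on $W_j$ agree because $(1-\alpha)c_{j+1}=\gamma c_j$. The weights on $W_m$ agree because $\alpha\sum_jc_j=\gamma$. The weights on $W_0$ then agree by total mass.

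By (1), $\mathsf{size}_\alpha(\mu_j)\le k^{j-1}$ and $\mathsf{size}_\beta(\nu_j)\ge(\gamma-\beta)k^j$. Lemma 2 gives a price of at least $(\gamma-\beta)k\ge\frac{\gamma-\beta}2K^{1/m}$.

**Upper bound in Theorem 2.** Let $\ell$ be the loss (5), and suppose $R_\ell(q)\le R_\ell(f)$. Put $s=\mathsf{size}_\alpha(f)$, $t=\mathsf{size}_\beta(q)$ and $z=\kappa s/(1-\alpha)\ge\kappa$. By (1) and (3) at level $\alpha$,
$$\kappa^{-j}R_{\ell_{\kappa^j}}(f)\le\min\{1,\alpha+s/\kappa^j\}=\alpha+\beta\theta\min\{1,z/\kappa^{j+1}\}.$$
Minimality of $m$ gives $\alpha\sum_{j=1}^{m-1}\theta^{j-1}\le\beta=\beta\min\{1,z/\kappa\}$. Summing with the weights in (5) therefore yields
$$R_\ell(f)\le\beta\sum_{j=1}^m\theta^{j-1}\min\{1,z/\kappa^j\}.\tag{6}$$

Now apply Lemma 1 to $q$ at level $\beta$. If $r_q<z$, then $t\le(1-\beta)z\le\kappa s$ and we are done. So assume $r_q\ge z$, and let $\lambda\le K$.

For $\lambda\le r_q$, (3) and (2) give $R_{\ell_\lambda}(q)/\lambda\ge\beta+t/r_q\ge\beta+\beta t/K$. For $\lambda>r_q$, (1) gives $R_{\ell_\lambda}(q)/\lambda\ge(\beta r_q+t)/\lambda\ge\beta z/\lambda+t/K$. In both cases the bound is at least $\beta(\min\{1,z/\lambda\}+t/K)$, so
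$$R_\ell(q)\ge\beta\sum_{j=1}^{m-1}\theta^{j-1}\big(\min\{1,z/\kappa^j\}+t/K\big).$$
Compare this with (6), cancel the common terms, and use $\kappa^m=K$. We obtain $t\sum_{j=1}^{m-1}\theta^{j-1}\le\theta^{m-1}z$. Keeping only the last term on the left gives $t\le\theta z=\kappa s/\beta$. □

## D Deferred proofs from Section 5

### D.1 Polynomial inequalities

Let $T_b$ be the Chebyshev polynomial of degree $b$. We use two classical facts (Borwein & Erdélyi, 1995, Section 5.1).

* **Chebyshev's inequality.** If $\deg p\le b$ and $|p|\le M$ on an interval of length $a$, then $|p|\le MT_b(1+2x/a)$ at distance $x$ from that interval.
* **Markov's inequality.** If $\deg p\le d$, then $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$.

We also use $T_b(1+2u)\le e^{2b\sqrt u}$ for $u\ge0$, and $T_b(u)\le(2u)^b$ for $u\ge1$.

**Lemma 3.** *Let $N=2^J$ for an integer $J\ge1$, and let $\varepsilon\in(0,1)$. Suppose a polynomial $g$ of degree at most $N$ has $g(0)=0$, $g(\varepsilon)=1$ and $|g(z)|\le e^{N\sqrt z}$ on $[\varepsilon,1]$. Then $\varepsilon>1/(200J^2N^2)$.*

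*Proof.* Let $F_n(z)=(1-T_n(1-2z))/(2n^2z)$, a polynomial of degree $n-1$. At $z=\sin^2\phi$ it equals $\sin^2(n\phi)/(n^2\sin^2\phi)$. Thus $F_n(0)=1$ and $0\le F_n(z)\le\min\{1,1/(n^2z)\}$ on $[0,1]$. Define
$$w=\prod_{i=1}^J\big(F_{4N/2^i}\big)^{2^i}.$$
Then $w(0)=1$, $0\le w\le1$ on $[0,1]$, and $\deg w\le4JN$.

If $2^{i-1}\le N\sqrt z\le2^i$, the $i$th factor is at most $4^{-2^i}\le e^{-N\sqrt z}$. If $N\sqrt z\le1$, then $e^{N\sqrt z}\le e$. So $h=gw$ satisfies $|h|\le e$ on $[\varepsilon,1]$. Its degree is at most $d=5JN$.

Suppose the conclusion fails, so that $2d^2\varepsilon\le1/4$. Let $M=\max_{[0,1]}|h|$. Since $h(0)=0$, Markov's inequality gives $|h|\le M/4$ on $[0,\varepsilon]$. Hence $M\le e$ and $h(\varepsilon)\le e/4$. But Markov's inequality for $w$ gives $h(\varepsilon)=w(\varepsilon)\ge3/4>e/4$, a contradiction. □

### D.2 Lower bound in Theorem 3

Fix a $b$-loss $L$ of finite price, and any $\rho>\mathsf{price}_{\alpha,\alpha}(L)$. Taking $q=f$ shows that $\rho>1$. For all profiles,
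$$\mathsf{size}_\alpha(\nu)\ge\rho\,\mathsf{size}_\alpha(\mu)\quad\Longrightarrow\quad R_L(\nu)>R_L(\mu).\tag{7}$$
Let $N=2^J$ be the least power of two that is at least $4b/\sqrt\alpha$. Since $JN=O(b\log2b)$, it suffices to prove
$$\rho\ge\frac{\sqrt{(1-\alpha)K}}{57JN}.\tag{8}$$
We may assume $\rho<\sqrt{(1-\alpha)K}/8$. Put $r=\lfloor K/(8\rho)\rfloor\ge K/(16\rho)$ and $\varepsilon=\rho/r$. Then $\varepsilon\le16\rho^2/K<1-\alpha$.

**Step 1: Restrict the risk to two parameters.** For $0\le x\le1-\alpha$ and $-\alpha\le y\le x$, let
$$\mu_{x,y}=(\alpha+y)U_K+(x-y)U_r+(1-\alpha-x)U_1.$$
By (1),
$$\mathsf{size}_\alpha(\mu_{x,y})=1-\alpha+(r-1)x+(K-r)(y)_+.$$
This is always at least $rx$. It is at most $1+rx$ when $y\le0$, and at least $Kx$ when $y=x$. Define
$$Q(x,y)=R_L(\mu_{x,y})-R_L(\mu_{0,0}),\qquad g(x)=Q(x,x).$$
Both are polynomials of total degree at most $b$, and $g(0)=0$. If $x\ge\varepsilon$, then $rx\ge\rho$, so (7) gives $Q(x,y)>0$.

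**Step 2: Bound each scale by the previous one.** Let $x,x'\in[\varepsilon,1-\alpha]$ with $x\le4x'$. For every $y\in[-\alpha,0]$,
$$\mathsf{size}_\alpha(\mu_{x,y})\le2rx\le8rx'\le Kx'/\rho\le\mathsf{size}_\alpha(\mu_{x',x'})/\rho.$$
So $0<Q(x,y)<g(x')$ on this interval of $y$. Chebyshev's inequality in the variable $y$, evaluated at $y=x$, gives
$$0<g(x)\le g(x')\,e^{2b\sqrt{x/\alpha}}.$$
Apply this repeatedly with $x'=\max\{\varepsilon,x/4\}$ until reaching $\varepsilon$. The exponents halve at each step, so
$$0<g(x)\le g(\varepsilon)\,e^{4b\sqrt{x/\alpha}}\qquad(\varepsilon\le x\le1-\alpha).$$

**Step 3: Apply the degree bound.** The polynomial $z\mapsto g((1-\alpha)z)/g(\varepsilon)$ satisfies Lemma 3 with $\varepsilon/(1-\alpha)$ in place of $\varepsilon$. Therefore
$$\frac{16\rho^2}{(1-\alpha)K}\ge\frac\varepsilon{1-\alpha}>\frac1{200J^2N^2},$$
which implies (8). □

### D.3 Upper bound in Theorem 3

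Let $n=1+\lceil2\log_2b\rceil$, and let $\lambda_i=2^{i-1}\sqrt K/(\alpha b)$ for $i\in[n]$. Put $A=\alpha\lambda_n$, so that $b\sqrt K\le A<2b\sqrt K$. Define
$$\Phi(z)=T_b(1+2z/A)-1.$$
On $[-A,0]$ we have $-2\le\Phi\le0$. The polynomial $\Phi$ has nonnegative coefficients, with $\Phi(0)=0$ and $\Phi'(0)=2b^2/A$. So on $[0,\infty)$ it is strictly increasing, superadditive, and at least $2b^2z/A$.

Use Lemma 1 at level $\alpha$. For $k\le b$, the power $Z_q(\lambda)^k$ is the expectation of $\prod_{j\le k}(\ell_\lambda(q(X_j),Y_j)-\alpha\lambda)$. Hence there is a $b$-loss $L$ with
$$R_L(q)=\sum_{i=1}^n\Phi(Z_q(\lambda_i)).$$
Every argument $Z_q(\lambda_i)$ is at least $-A$.

Suppose $R_L(q)\le R_L(f)$, and put $s=\mathsf{size}_\alpha(f)\ge1-\alpha$ and $t=\mathsf{size}_\alpha(q)$. By (3) for $f$, we have $R_L(q)\le n\Phi(s)\le\Phi(ns)$. There are three cases.

1. If $r_q\le\lambda_1$, then (2) gives $t\le(1-\alpha)\lambda_1\le s\sqrt K/(\alpha b)$.
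2. If $r_q\ge\lambda_n$, then all $Z_q(\lambda_i)$ are nonnegative, and $Z_q(\lambda_n)\ge t\lambda_n/r_q\ge tA/K$. So $\Phi(tA/K)\le\Phi(ns)$, and $t\le ns\sqrt K/b$.
3. Otherwise some $\lambda_i$ lies in $(r_q/2,r_q]$, and then $Z_q(\lambda_i)\ge t/2$. Hence $\Phi(t/2)\le\Phi(ns)+2n\le\Phi(ns+nA/b^2)$, and $t\le2ns+4n\sqrt K/b$.

Since $b\le\sqrt K$, each case gives $t/s=O(n\sqrt K/b)$. □

### D.4 Proof of Theorem 4

**Upper bound.** Let $\widehat\xi$ be the $\lceil(\alpha+2\eta)b\rceil$th largest of the values $1/q_{Y_i}(X_i)$ in the minibatch. Take $L=\ln\min\{K,\widehat\xi\}$. Then
$$R_L(q)=\int_1^K\mathbb P\big[\mathrm{Bin}(b,G_q(r))\ge(\alpha+2\eta)b\big]\frac{dr}r.$$
Put $\delta=e^{-2\eta^2b}$. By Hoeffding's inequality, the probability in the integral is at most $\delta$ when $G_q(r)\le\alpha+\eta$. It is at least $1-\delta$ when $G_q(r)\ge\beta$.

Let $s=\mathsf{size}_\alpha(f)$ and $t=\mathsf{size}_\beta(q)$. By (1), $r(G_f(r)-\alpha)\le s$, so $G_f(r)\le\alpha+\eta$ for $r\ge s/\eta>1$. By (2), $t\le\min\{r_q,K\}$, so $G_q(r)>\beta$ for $r<t$. Therefore
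$$R_L(f)\le\ln(s/\eta)+\delta\ln K,\qquad R_L(q)\ge\ln t-\delta\ln K,$$
where the second bound is trivial if $t<1$. Thus $R_L(q)\le R_L(f)$ implies $t/s\le K^{2\delta}/\eta$.

**Lower bound.** Put
$$\gamma=\frac{1+\beta}2,\qquad B=(4/a)^b,\qquad n=\lceil2B\rceil+1,\qquad k=\lfloor K^{1/n}\rfloor.$$
We have $n\le4B\le(16/a)^b$ and $k\ge K^{1/n}/2$. So it suffices to show that every $b$-loss $L$ has price at least $(\gamma-\beta)k$. Suppose some $L$ has a smaller price.

Let $W_i=U_{k^i}$, and consider mixtures $\sum_{i=0}^nw_iW_i$. For $j\in[n]$, call a mixture *$j$-small* if $\sum_{i\ge j}w_i\le\alpha$, and *$j$-large* if $\sum_{i\ge j}w_i\ge\gamma$. By (1), a $j$-small mixture has $\mathsf{size}_\alpha\le k^{j-1}$, and a $j$-large one has $\mathsf{size}_\beta\ge(\gamma-\beta)k^j$.

Let $M_j$ be the maximum risk of a $j$-small mixture. By our assumption on the price, every $j$-large mixture has risk greater than $M_j$. In particular,
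$$\Gamma:=R_L(W_n)-R_L(W_0)>M_n-M_1\ge0.$$

Fix $1\le j<n$ and $i\in\{0,n\}$. For $z\in[0,a]$, the mixture $zW_i+(1-z)W_j$ is both $j$-large and $(j+1)$-small. So the polynomial
$$z\mapsto R_L\big(zW_i+(1-z)W_j\big)-R_L(W_j)$$
is at most $M_{j+1}-M_j$ in absolute value on $[0,a]$. Chebyshev's inequality at $z=1$, with $T_b(2/a-1)\le B$, gives
$$|R_L(W_i)-R_L(W_j)|\le B(M_{j+1}-M_j).$$
Combining $i=0$ and $i=n$ gives $\Gamma\le2B(M_{j+1}-M_j)$. Summing over $j$, we obtain
$$(n-1)\Gamma\le2B(M_n-M_1)<2B\Gamma,$$
which contradicts $n-1\ge2B$. □
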